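# ENUMERABLE UNIVERSES FROM A SINGLE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central result of Schmidhuber's *Algorithmic Theories of Everything* concerns a universal cumulatively enumerable measure. It says that a finite or infinite string of probability about $2^{-n}$ has an enumerating program of $n$ bits, plus the cost of enumerating $n$. We obtain the measure and the bound from one rule: keep printing the largest string known to have probability less than $u$ below it. Finite strings, infinite strings and prefixes are handled together. Poland's strong coding theorem follows in two lines, and a variant of the rule covers approximable distributions. "Enumerating $n$" must mean approaching $n$ from below. If it means enumerating the binary numeral of $n$ lexicographically, the bound is false, and we show that the missing term is $(1+o(1))\log\log n$.

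**Note:** *The proof of the main theorem consists of Lemmas 3.1 and 3.2 and the proof of Theorem 4.1. Sections 4.2 and 4.3 are not needed for it.*

## 1 Introduction to Enumerable Strings

A bitstring is enumerable if a finite program approaches it from below. The program may run forever and revise its output, provided that each revision is a lexicographic increase. Schmidhuber [12] treats such strings as possible histories of a universe, and draws them by feeding coin tosses to a universal enumerator. Can a history be likely through the combined weight of many long programs, without having a short one?

**Example 1.1 (The median).** Suppose a coin-tossing enumerator converges to $x$ with probability above $1/2$. Then a finite string $y$ is at most $x$ exactly when the enumerator reaches or passes $y$ with probability above $1/2$. Whenever this is so, a finite simulation confirms it. By printing the largest $y$ confirmed so far, we enumerate $x$ without coins.

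We never estimated the probability of an individual string, and it did not matter whether $x$ was finite. The general proof replaces $1/2$ by a threshold read from the program.

### 1.1 Outline of Main Results

Let $P^E(x)$ be the probability that the universal enumerator converges to $x$, and let $K^E(x)$ be the length of its shortest program for $x$. The main theorem [12, Theorem 5.3] is as follows. For every finite or infinite $x$ with $P^E(x)>0$,

$$
n\;\le\;K^E(x)\;\le\;n+K^E(1^n)+O(1),\qquad\text{where } n=\lceil-\log P^E(x)\rceil. \tag{1}
$$

Section 3 gives the threshold algorithm and obtains the universal measure of [12, Theorem 4.1]. Section 4.1 proves (1), for every cumulatively enumerable distribution in the case of the upper bound. Section 4.2 treats approximable distributions. No result of [12] is assumed.

One point of interpretation matters. In [12] the correction term is written $K^E(n)$, so the integer $n$ must be represented by a string. We prove the bound for every computable representation that respects the order of the integers. The binary numerals of [12, Section 2.1] do not respect it, and **with those numerals the printed inequality is false** (Theorem 4.3). For them we prove the bound with an extra term that is optimal to first order. The consequence drawn in [12], $P^E(x)=O(2^{-K^E(x)}K^E(x)^2)$, holds unchanged.

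## 2 Preliminaries

### 2.1 Notation

$B^*$ is the set of finite bitstrings, and $B^\sharp$ the set of finite or infinite ones. The empty string is $\lambda$, and $l(x)$ is the length of $x$. The truncation $x_k$ consists of the first $k$ bits of $x$, or all of $x$ if $x$ is shorter. The real with binary digits $s$ is $0.s$, with $0.\lambda=0$. Logarithms are binary.

The order $\preceq$ is lexicographic, with each string preceding its extensions. Thus $x\preceq z$ iff $x_k\preceq z_k$ for all $k$.

Finite strings $y^1,y^2,\ldots$ *converge* to $x$ if, for each $k$, we have $y^t_k=x_k$ for all large $t$. A nondecreasing sequence always converges, since its truncations to $k$ bits are nondecreasing in a finite set. Comparing truncations shows that its limit $x$ is its least upper bound. Truncating to $l(y)$ bits shows that, for finite $y$,

$$
y\preceq x\iff y\preceq y^t\text{ for some }t. \tag{2}
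$$

A *segment* is a set $[v,w]=\{z\in B^\sharp: v\preceq z\preceq w\}$ with $v\preceq w$. The two cases of interest are a single string, $[x,x]$, and the set of all extensions of a finite string, $[x,x111\ldots]$.

### 2.2 Machines, Complexities, Probabilities

We use the models of [12]. A *general Turing machine* (GTM) requests input bits one at a time and may edit its output. To "print" a string is to change the output to it, leaving the common prefix of the old and new outputs untouched. An *enumerable output machine* (EOM) never decreases its output. A halted machine is regarded as idling.

A *program* for $x$ is the entire input read during a run whose output converges to $x$. In particular, a finite program eventually stops requesting bits.

The universal EOM $U$ reads an index $1^i0$ and simulates the $i$-th machine, skipping any edit that would lower the output. The universal GTM does the same without skipping. For $A\subseteq B^\sharp$, let $K^E(A)$ and $K^G(A)$ be the least length of a program for a member of $A$ on these two machines. Single strings give $K^E(x)$ and $K^G(x)$. The set of extensions of $x$ gives $Km^E(x)$ and $Km^G(x)$.

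Let $P^E$ be the distribution of the limit of $U$ on fair coin tosses. Passing from any fixed EOM to $U$ costs $O(1)$ program bits and a constant factor in probability. For any distribution $P$, write $KP(A)=\lceil-\log P(A)\rceil$.

$K$ denotes ordinary prefix complexity, based on halting programs. We use the standard bounds $K(n)\le 2\log(n+1)+O(1)$ and, for $n\ge2$, $K(n)\le\log n+2\log\log n+O(1)$ [10].

## 3 Distributions and Thresholds

### 3.1 Cumulative Enumerability

**Definition 3.1.** For a probability distribution $P$ on $B^\sharp$, put
$$F(x)=P\{z: z\prec x\}.$$
Call $P$ *approximable* if there are rationals $F_t(y)$, computable from $t$ and $y\in B^*$, that converge to $F(y)$. Call $P$ *cumulatively enumerable* if they can be chosen nonincreasing in $t$.

This includes the semimeasures of [12], the functions $\mu:B^*\to[0,1]$ with $\mu(\lambda)=1$ and $\mu(x)\ge\mu(x0)+\mu(x1)$. Starting from $\lambda$, extend the current string $x$ by the bit $b$ with probability $\mu(xb)/\mu(x)$, and stop with the remaining probability. The resulting distribution $P$ satisfies

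$$
\mu(x)=P[x,x111\ldots],\qquad 1-F(y)=\mu(y)+\sum_{x:\;x0\text{ is a prefix of }y}\mu(x1). \tag{3}
$$

The quantity $1-F$ is called $C\mu$ in [12], and $\mu$ is a *cumulatively enumerable measure* (CEM) iff $P$ is cumulatively enumerable. By (3), every lower semicomputable semimeasure is a CEM. Write $\mu^E(x)=P^E[x,x111\ldots]$.

**Lemma 3.1.** *$P^E$ is cumulatively enumerable.*

**Proof.** Let $F_t(y)$ be the fraction of $t$-bit inputs on which the output of $U$ after $t$ steps is $\prec y$. These events shrink as $t$ grows. By (2), their intersection is the event that the limit is $\prec y$. $\Box$

### 3.2 Algorithm CLIMB

Fix a cumulatively enumerable $P$. The algorithm consults a finite string $s$, to which bits may be appended between rounds. Hence $0.s$ is nondecreasing. Call its limit $u$.

> **Algorithm CLIMB.** In round $t=1,2,\ldots$, print the largest $y$ with $l(y)\le t$ and $F_t(y)<0.s$. If there is none, print $\lambda$.

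The *window* of a segment $A=[v,w]$ is the open interval $\big(F(v),\,F(v)+P(A)\big)\subseteq(0,1)$.

**Lemma 3.2.** *The output of CLIMB never decreases. If $u$ lies in the window of $A$, the output converges to a member of $A$.*

**Proof.** A string that qualifies in one round qualifies in all later ones, so the output never decreases. Each finite prefix $y$ of $v$ eventually qualifies, since $F(y)\le F(v)<u$. Hence the limit is $\succeq v$. No $y\succ w$ ever qualifies, since $F_t(y)\ge F(y)\ge F(v)+P(A)>u$. Hence the limit is $\preceq w$. $\Box$

### 3.3 Random Thresholds Give the Universal CEM

**Theorem 3.1.** *For each cumulatively enumerable $P$ there is $c>0$ with $P^E(A)\ge cP(A)$ for all segments $A$. Hence $\mu^E$ is a CEM that dominates every CEM up to a constant factor.*

**Proof.** Run CLIMB, appending one input bit to $s$ before each round. On coin tosses, $u$ is uniform in $[0,1]$, so it falls in the window of $A$ with probability $P(A)$. Apply Lemma 3.2 and pass to $U$. The last sentence follows from Lemma 3.1 and (3). $\Box$

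## 4 Probability vs Program Length

If $n=KP(A)$, the window of $A$ has length at least $2^{-n}$. So there is a string $\sigma$ such that

$$
l(\sigma)=n+2\quad\text{and}\quad[\,0.\sigma,\;0.\sigma+2^{-n-2}\,]\text{ lies inside the window of }A. \tag{4}
$$

It remains to hand $\sigma$ to CLIMB.

### 4.1 The Coding Theorem for EOMs

**Theorem 4.1 (Main theorem).** *Let $P$ be cumulatively enumerable. For every segment $A$ with $P(A)>0$ and $n=KP(A)$,*
$$K^E(A)\le n+K^E(1^n)+O(1),$$
*where the constant does not depend on $A$. For $P=P^E$ we also have $n\le K^E(A)$. In particular, (1) holds, and so does its analogue for $Km^E$ and $\mu^E$.*

**Proof.** Build an EOM that alternates rounds of CLIMB with steps of a simulation of $U$. It reads an input bit whenever the simulated $U$ asks for one. It also appends input bits to $s$ as needed to keep
$$l(s)=2+\text{the number of leading ones in the output of }U.$$
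This number never decreases, because the output of $U$ never does.

Answer the requests of $U$ with a shortest program for $1^n$, and the requests for $s$ with the bits of $\sigma$ from (4). The machine reads exactly $K^E(1^n)+n+2$ bits, and $s$ ends as $\sigma$. By Lemma 3.2 its limit lies in $A$. Pass to $U$.

For the lower bound, a shortest program for a member of $A$ contributes $2^{-K^E(A)}$ to $P^E(A)$. $\Box$

Let $\mathrm{bin}(n)$ be the binary expansion of $n\ge1$ without its leading one. This is the numeral used in [12].

**Corollary 4.1 (Other correction terms).** *The term $K^E(1^n)$ may be replaced by any of the following:*

- *(a) $K^E(e(n))$, for any fixed computable numerals $e(0)\prec e(1)\prec\cdots$ in $B^*$;*
- *(b) $K(n)$;*
- *(c) $K^E(\mathrm{bin}(n))+K(\lfloor\log n\rfloor)$, for $n\ge1$. The second summand is at most $(1+o(1))\log\log n$.*

*Moreover, $P^E(x)=O(2^{-K^E(x)}K^E(x)^2)$ whenever $P^E(x)>0$.*

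**Proof.** Each term bounds $K^E(1^n)$ up to a constant.

(a) Simulate a program for $e(n)$. For $j=1,2,\ldots$ in turn, wait until its output is $\succeq e(j)$ and then print $1^j$.

(b) Compute $n$ and print $1^n$.

(c) Compute $m=\lfloor\log n\rfloor$, then simulate a program for $\mathrm{bin}(n)$. Whenever its output is a numeral $\mathrm{bin}(j)$ of length $m$, print $1^j$. On numerals of equal length, lexicographic and numerical order agree.

Finally, for $n=KP^E(x)$, part (b) gives $P^E(x)<2^{1-n}=O(2^{-K^E(x)}(n+1)^2)$, and $n\le K^E(x)$. $\Box$

The correction term pays only for knowing when to stop reading. Let $\tilde K^E(x)$ be the least length of a string $p$ such that $U$ converges to $x$ on every infinite input beginning with $p$.

**Corollary 4.2 (Poland's theorem [11]).** *If $P^E(x)>0$, then $KP^E(x)\le\tilde K^E(x)\le KP^E(x)+O(1)$.*

**Proof.** Take $P=P^E$ and $A=[x,x]$. By (4) and Lemma 3.2, the machine of Theorem 3.1 converges to $x$ on every input beginning with $\sigma$. The lower bound is as before. $\Box$

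### 4.2 Approximable Distributions and GTMs

When $F_t$ may move in both directions, the threshold test can oscillate. Using both endpoints in (4) prevents this.

**Theorem 4.2.** *Let $P$ be approximable. For every segment $A$ with $P(A)>0$ and $n=KP(A)$,*
$$K^G(A)\le n+K^E(1^n)+O(1).$$

**Proof.** Let $A=[v,w]$. Read the input as in Theorem 4.1, so that $s=\sigma$ from some round on. Start with no string marked, and replace round $t$ of CLIMB by the following.

> For each nonempty $y$ with $l(y)\le t$: mark $y$ if $F_t(y)<0.s$, unmark it if $F_t(y)>0.s+2^{-l(s)}$, and otherwise leave it alone. Print the largest string all of whose nonempty prefixes are marked.

A convergent sequence crosses a fixed gap only finitely often, so every mark settles. The first $k$ bits of the output depend only on the marks of strings of length at most $k$. Hence the output converges to some $z$.

By (4), the nonempty finite prefixes of $v$ end up marked, and the strings $\succ w$ end up unmarked. Thus $v_k\preceq z_k\preceq w$ for all $k$, which gives $z\in A$. $\Box$

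By (3), this applies to every approximable semimeasure $\mu$. With $n=\lceil-\log\mu(x)\rceil\ge2$, it gives the estimate of [12]
$$\frac{\mu(x)}{n\log^2 n}=O\big(2^{-Km^G(x)}\big),$$
and likewise for $K^G(x)$ and $\bar\mu(x)=\mu(x)-\mu(x0)-\mu(x1)$. It also applies to a possibly divergent machine whose probabilities of converging to a string $\succeq y$ are approximable: assign the divergent runs to $\lambda$. These are the settings of [12, Theorems 5.4 and 5.5].

### 4.3 Smaller Correction Terms?

The proof in [12] ends by charging $l(s)$ bits for a threshold $s$, plus the cost of enumerating $l(s)$. But a binary numeral can rise lexicographically while its value falls, as in $\mathrm{bin}(16)=0000\prec1=\mathrm{bin}(3)$. A machine that has overestimated $l(s)$ cannot give back the bits it has read. No other construction avoids this loss.

**Theorem 4.3.** *Let $n$ denote either $KP^E(x)$ or $\lceil-\log\mu_0(x)\rceil$, where $\mu_0$ is a fixed universal CEM. For every $\varepsilon>0$ there are $x\in B^*$, with $n$ arbitrarily large, such that*
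$$Km^G(x)>n+K^E(\mathrm{bin}(n))+(1-\varepsilon)\log\log n.$$

**Proof.** Take a large integer $c$ and put $N=2^{c+1}$. For $0\le i\le N$, define $n_i$ and $X_i$ by
$$\mathrm{bin}(n_i)=1^i\,0\,1\,0^{4N-2i},\qquad X_i=\{1^i0y:\ l(y)=n_i\}.$$
Adding an integer $d$ with $|d|<2^{2N}$ changes neither the length of this numeral nor its beginning $1^i0$. So $\mathrm{bin}(n_i+d)$ increases lexicographically with $i$. Since the lengths decrease, we also have $n_j+c<n_i$ for $j>i$.

Run through stages $i=0,\ldots,N$, computably from $c$, by the following rule.

> Stage $i$ ends at the first time $t_i$, later than the ends of all earlier stages, with this property: for each $x\in X_i$ there is an input on which the universal GTM, after $t_i$ steps, has read at most $n_i+c$ bits and shows an output beginning with $x$.

*Some stage never ends.* Suppose stage $i$ ends. The bits read in the witnessing runs form a prefix-free set of $2^{n_i}$ strings. At most half of these can be shorter than $n_i$. So on random input, the number of bits read by time $t_i$ lies in $[n_i,n_i+c]$ with probability at least
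$$2^{n_i-1}2^{-n_i-c}=1/N.$$
These events are disjoint for different $i$, because later stages have lower ranges and the number of bits read never falls. Hence not all $N+1$ stages end.

Let $i$ be the stage that lasts forever. Some $x\in X_i$ has
$$Km^G(x)>n_i+c, \tag{5}$$
since otherwise the finitely many required prefixes would all stabilize and end the stage. Put $d=n-n_i$ for this $x$.

*The string $x$ is likely.* An EOM can read $c$ from $O(\log c)$ bits and then, at the start of each stage $j$, read $n_j$ fresh bits $y$ and print $1^j0y$. It converges to $x$ with probability at least $2^{-n_i-O(\log c)}$. So $d\le O(\log c)$, for either meaning of $n$. On the other hand, (5) and Corollary 4.1(b) give $n_i\le n+2\log(n+1)+O(1)$, so $d\ge-O(N)$. In particular $|d|<2^{2N}$, and $n\to\infty$ with $c$.

*The numeral of $n$ is cheap.* Another EOM reads $c$ and $d$, and prints $\mathrm{bin}(n_j+d)$ at the start of each stage $j$. Its limit is $\mathrm{bin}(n)$. Therefore
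$$n+K^E(\mathrm{bin}(n))\le n_i+d+2\log(|d|+1)+O(\log c)\le n_i+O(\log c).$$
By (5), $Km^G(x)$ exceeds the left side by at least $c-O(\log c)$. Since $\log\log n\le c+O(1)$, the claim follows. $\Box$

Up to constants, $Km^G$ is the smallest and $K^E$ the largest of our four complexities. So with binary numerals, the upper bounds printed in Theorems 5.3–5.6 of [12] all fail, and the extra term in Corollary 4.1(c) is optimal to first order. Conjectures 5.2 and 5.3 of [12], which drop the correction term for EOMs and GTMs, also fail for programs that must stop reading. For the GTM conjecture, note that the universal GTM converges to $x$ with probability at least a constant times $P^E(x)$.

## 5 Relation to Previous Work

The machines, the complexities and the universal CEM are Schmidhuber's [12, 13]. So is the plan of naming an enumerable string by a dyadic point in an interval whose length is its probability. That plan goes back to alphabetic coding [8], and to the representation of semimeasures by machines in Zvonkin and Levin [14]. CLIMB is an effective form of classical inverse-distribution sampling [5]. Example 1.1 is a majority argument in the manner of de Leeuw, Moore, Shannon and Shapiro [4].

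The simplification is that the machine never constructs the intervals. The proof of [12, Theorem 5.3] keeps a rising and falling weight for every string and maintains a chain of adjacent intervals with these lengths. It then checks the direction in which their ends move, and treats infinite strings by a separate limiting argument. For the universal CEM, [12] lists all CEMs by a repair procedure, mixes them, and identifies the mixture with $\mu^E$ through a second interval construction. Lemma 3.2 replaces all of these steps.

The closest later work is Poland's [11], which removed the correction term by changing the notion of program. Corollary 4.2 is his result. We report his definition and theorem from memory, and have not been able to compare his proof with ours line by line. The two notions of program correspond to the prefix-free and prefix-stable conventions discussed in [1].

Chernov and Schmidhuber [3] showed that prefix complexities based on limit computation can differ from those based on a halting oracle. In view of their work and Poland's, we claim no priority for the failure of the two conjectures. Theorem 4.3 is included to determine what is true of the printed correction term. Adversary arguments that separate complexity from probability go back to Gács [7]. The quantity $K^E(1^n)$ is a self-delimiting relative of the complexity $K_{\max}$ of Ferbus-Zanda and Grigorieff [6]; compare also [2]. For halting programs, Levin's coding theorem [9] needs no correction term.

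## 6 Concluding Remarks

The probability that an enumerator currently shows a given string can rise and fall. The probability that it is still below that string can only fall, and comparing this probability with a threshold is all that is needed. A random threshold reproduces the distribution and gives the universal CEM. A threshold of $n+2$ bits selects any given string of probability at least $2^{-n}$ and gives the coding theorem.
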